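# Logarithmically Many Restarts Are Necessary and Sufficient to Learn Gaussian LTI Systems with Hidden Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many experiments it takes to learn a Gaussian Linear Time-Invariant (LTI) system when the experimenter sets the variances of the control signals but never sees their values. Previous work bounds the number of environments needed for identifiability by the control dimension alone. We show that no such bound holds for the number of runs. For stable, well-conditioned systems with $d_x$ states and noisy outputs, estimating the Markov parameters to squared error $\epsilon\ge 1/d_x$ takes $\Theta(\log(d_x)/\epsilon)$ runs from rest, even when every run is infinitely long. The lower bound holds for every adaptive choice of environments. The matching upper bound uses two environments and does not depend on the numbers of inputs and outputs. It rests on a multiscale estimator that reuses the same runs at every scale. Without observation noise, two runs suffice.

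**Keywords:** LTI systems, experiment design, blind identification, minimax lower bounds, phase synchronization

## 1 Introduction

A Linear Time-Invariant (LTI) system is often studied by bringing it to rest, switching on an excitation, and recording the response. We call this a *run*. Recording for longer may cost little, whereas each new run means shutting the system down.

When the control signal is recorded, restarts are unnecessary. Input–output correlations along one run converge to the Markov parameters, with well-understood finite-sample guarantees (Oymak and Ozay, 2019; Bakshi et al., 2023).

Independent Component Analysis (ICA) suggests a way to do without the recorded signal. Rajendran et al. (2024) let the experimenter choose only the variances of $d_u$ hidden Gaussian inputs, and each choice defines an *environment*. Their main theorem states that $d_u+1$ sufficiently different environments identify the Markov parameters, whatever the state dimension $d_x$. That theorem concerns output distributions. To turn it into a plan for collecting data, one would like a long run in each environment, or some number of runs depending only on $d_u$, to be enough.

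We show that this improvement is impossible, and we determine the best one that is possible.

| Control signal | Observation noise | Runs of unlimited length |
|---|---|---|
| recorded | present | one gives exact recovery (classical) |
| hidden | absent | two give exact recovery (Prop. 6) |
| hidden | present | $\Theta(\log(d_x)/\epsilon)$ for squared error $\epsilon$ (Cor. 5) |

We make three contributions.

- We construct lossless systems on which $N$ runs leave a squared error of order at least $\min\{1,\log(d_x)/N\}$, under any design. If $N=o(\log d_x)$, every estimate is asymptotically uncorrelated with the truth.
- We give an estimator with a matching number of runs for all well-conditioned systems. It passes through $O(\log d_x)$ frequency scales and consumes only a constant number of new runs at each.
- We show that observation noise is the cause of the logarithm, and that polylogarithmically many runs suffice for scalar systems without any conditioning.

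## 2 Background

**LTI systems.** We use the model of Rajendran et al. (2024, §3.2).

**Definition 1 (System and transfer function).** The state $\mathbf x_t$, control $\mathbf u_t\in\mathbb R^{d_u}$ and output $\mathbf y_t\in\mathbb R^{d_y}$ satisfy
$$\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf B\mathbf u_t,\qquad \mathbf y_t=\mathbf C\mathbf x_t+\boldsymbol\varepsilon_t,\qquad \mathbf x_0=0 .$$
The transfer function, written in the delay variable $z$, is
$$G(z)=\mathbf C(\mathbf I-z\mathbf A)^{-1}\mathbf B=\sum_{t\ge0}\mathbf C\mathbf A^t\mathbf B\,z^t .$$
Its coefficients are the Markov parameters. We denote its columns by $g_1,\dots,g_{d_u}$.

Since $\mathbf y_0$ is pure noise, we drop it and shift the output index by one. The output is then $G*\mathbf u+\boldsymbol\varepsilon$. We write $G(\omega)$ for $G(e^{i\omega})$.

**Definition 2 (Well-conditioned systems).** Let $d_y\ge d_u$. The class $\mathcal G_\kappa$ consists of the transfer functions of stable systems with at most $d_x$ states such that the $d_u$ singular values of $G(\omega)$ lie in $[\kappa,1]$ for every $\omega$.

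No stability margin is imposed. Every member has a controllable and observable realization, namely a minimal one.

**Frequency domain.** We identify $(f_t)\in\ell^2(\mathbb Z)$ with $\sum_t f_tz^t$ in $L^2$ of the circle, with normalized measure and $\langle f,f'\rangle=\sum_t f_t\bar f'_t$. Bounded functions act by multiplication. Let $S$ be multiplication by $z$, and let $P$ be the projection onto times $t\ge0$.

Suppose a scalar system $f$ has input variance $\gamma$ and noise variance $1$. If we pad its output with independent noise at negative times, the covariance operator is
$$R=\mathbf I+\gamma\,fP\bar f. \tag{1}$$

**All-pass systems.** A scalar system $\theta$ is *all-pass* if $|\theta(\omega)|=1$ for all $\omega$. The stable rational ones are the finite Blaschke products. Their steady-state response to white Gaussian noise is again white Gaussian noise.

Throughout, $\lesssim$ hides absolute constants and $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm.

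## 3 Main Results

### 3.1 Intuition

Long runs reveal the steady-state spectra. These determine each column of $G$ up to an all-pass factor $\theta$, which only the start-up transient can reveal.

Perturb the phase of $\theta$ by a small multiple of $\sin k\omega$. This adds echoes of opposite signs at lags $\pm k$. Their effects on the covariance cancel, except at the $k$ pairs of times that are $k$ apart and straddle the start of the excitation. A run therefore carries Fisher information of order $k$ about the $k$th phase coefficient, however long it lasts. Summing the variances $1/(Nk)$ over $k$ suggests an error of order $\log(d_x)/N$.

Attaining this error is harder, because the calculation is local and the phase may wind about $d_x$ times. One can estimate $\theta$ on short arcs and align neighbouring arcs, through about $\log d_x$ scales. Giving each scale its own runs leads to an error of order $\log^2(d_x)/N$. To remove the extra logarithm, we reuse the runs while controlling overfitting.

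### 3.2 Setting

In each of $N$ runs, the experimenter picks a diagonal covariance $\Sigma$ with entries in $(0,\rho]$. The choice may depend on earlier runs. The system starts at rest, and the $\mathbf u_t\sim\mathcal N(0,\Sigma)$ and $\boldsymbol\varepsilon_t\sim\mathcal N(0,\mathbf I)$ are independent. The experimenter sees the entire infinite output sequence and nothing else. Thus $\rho$ is the largest available signal-to-noise ratio.

The sign of a column cannot be identified, so we define the risk of a design and an estimator as
$$\sup_{G\in\mathcal G_\kappa}\ \max_{i\le d_u}\ \mathbb E\min_{\pm}\|\hat g_i\pm g_i\|^2 .$$
The norm sums the squared errors in column $i$ of all Markov parameters. Let $N^*(\epsilon)$ be the least $N$ for which risk at most $\epsilon$ is achievable.

### 3.3 Main minimax result

**Theorem 3 (Lower bound).** There are absolute constants $c_0,d_0>0$ with the following property. Let $d_x\ge\max\{d_0,2d_u\}$. For every design with $N$ runs and every estimator, some $G\in\mathcal G_1$ satisfies
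$$\mathbb E\inf_{c\in\mathbb R}\|c\,\hat g_1-g_1\|^2\ \ge\ 1-\Big(1+\frac{c_0\log d_x}{1+N\rho^2}\Big)^{-1/2}.$$

Here $\|g_1\|=1$, so the left side is the expected squared sine of the angle between estimate and truth. For fixed $\rho$, it tends to $1$ when $N=o(\log d_x)$.

*Proof sketch.* The first input passes through a cascade of the all-pass sections of Schroeder (1962),
$$\theta_a(z)=\prod_{k=1}^{K}\frac{z^k-a_k}{1-a_kz^k},\qquad |a_k|\le\frac1{4\sqrt k},\qquad K=\lfloor\sqrt{d_x/2}\rfloor. \tag{2}$$
For two typical frequencies, we find a direction in $a$ that rotates their relative phase at unit speed and has Fisher information $O((1+N\rho^2)/\log K)$. The full proof is in Appx. B.1. ∎

**Theorem 4 (Upper bound).** Let $0<\kappa\le1$, $0<\epsilon\le\frac12$ and $\gamma=\kappa^2\min\{\rho,1\}$. A design with two fixed environments and
$$N\lesssim\frac{\log(d_x/\epsilon)}{\gamma^2\,\epsilon}$$
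runs in total achieves risk at most $\epsilon$ on $\mathcal G_\kappa$.

The estimator is described in §3.4 and analysed in Appx. B.2.

**Corollary 5 (Number of restarts).** If $0<\kappa,\rho\le1$, $d_x\ge\max\{d_0,2d_u\}$ and $1/d_x\le\epsilon\le\frac12$, then
$$\frac{\log d_x}{\rho^2\epsilon}\ \lesssim\ N^*(\epsilon)\ \lesssim\ \frac{\log d_x}{\kappa^4\rho^2\epsilon}.$$
For fixed $\kappa$ and any fixed $\rho>1$, the order is still $\log(d_x)/\epsilon$.

*Proof.* The upper bound is Thm. 4. Since $\mathcal G_1\subseteq\mathcal G_\kappa$, Thm. 3 shows that risk $\epsilon$ requires
$$\frac{c_0\log d_x}{1+N\rho^2}\le(1-\epsilon)^{-2}-1\le6\epsilon .$$
We may take $d_0$ so large that $c_0\log d_0\ge6$. Then $N\rho^2\ge c_0\log(d_x)/(12\epsilon)$. ∎

### 3.4 Learning method

The steady-state spectra reduce the problem to $d_u$ scalar problems, all served by the same runs (Lem. 8). In each, we observe independent sequences $y$ with covariance (1), where $f$ is an unknown all-pass system of degree at most $d_x$.

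**A statistic for each arc.** Fix $b=2^{16}$. Split $[0,\pi]$ into $L=b^J$ equal cells, and group them into a $b$-ary tree of arcs. Cells have level $0$ and the root has level $J$. Let $e_j$ be the indicator of cell $j$, scaled to unit norm, and let $|I|$ be the length of an arc $I$ divided by $2\pi$.

Write $y(\phi)=\sum_ty_t\bar\phi_t$. With $j$ ranging over the cells of $I$, put
$$f_I=\frac{(\langle f,e_j\rangle)_j}{\sqrt{|I|}},\qquad \xi=(y(e_j))_j,\qquad \xi'=(y(S^*e_j))_j,\qquad Z_I=\frac{\xi\xi^*-\xi'\xi'^*}{\gamma|I|}.$$
Then $\|f_I\|\le1$. If $I$ has children $I_1,\dots,I_b$, then $f_I=b^{-1/2}(f_{I_1},\dots,f_{I_b})$. We call $(\xi,\xi')$ the *$I$-data* of the run. Lem. 9 shows that $Z_I$ is unbiased for $f_If_I^*$, with a noise level that does not depend on $I$.

**Merging arcs.** For each arc we construct a vector $v_I$ with $\|v_I\|\le1$, which estimates $f_I$ up to a phase from the $I$-data. For a cell, $v_I=1$, regarded as a function of $s_0=\lfloor N/3\rfloor$ runs.

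Suppose the children's estimators use $s$ runs. Put $s'=s+m$, where $m$ is of order $\gamma^{-2}$ and is fixed in Appx. B.2. The parent uses $s'+1$ runs, as follows.

1. *Average.* Given $s'$ runs, let $V_k$ be the average of $v_{I_k}v_{I_k}^*$ over all ordered choices of $s$ distinct runs among them.
2. *Round.* Apply $\varphi(\lambda)=\min\{1,(4\lambda-2)_+\}$ to the eigenvalues to get $Q_k=\varphi(V_k)$. Set $Q=\operatorname{diag}(Q_1,\dots,Q_b)$.
3. *Align.* Given $s'+1$ runs, let $Q^{(r)}$ be the matrix $Q$ computed without run $r$, and let $Z_I^r$ be the statistic of run $r$. Form
$$T=\frac1{s'+1}\sum_{r=1}^{s'+1}Q^{(r)}Z_I^rQ^{(r)} .$$
Let $w$ be a unit top eigenvector of $T$, chosen by a fixed rule, and return $v_I=Q^{(s'+1)}w$.

Step 3 can overfit only to the extent that the estimates in step 1 disagree with one another. When they disagree, step 2 improves on them, and the proof shows that this gain pays for the overfitting. A final step on unused runs reduces the unknown phase at the root to a sign.

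### 3.5 The roles of noise and conditioning

Known observation noise can be deconvolved from a distribution, so it does not affect identifiability. It does affect the number of runs.

**Proposition 6 (No noise).** If $\boldsymbol\varepsilon_t=0$ and $\kappa>0$, two runs almost surely determine $G\in\mathcal G_\kappa$ up to the signs of its columns.

For scalar systems, the number of runs stays polylogarithmic when the lower bound on the gain is dropped.

**Proposition 7 (No conditioning).** If $d_u=d_y=1$, $\kappa=0$, $\rho\le1$ and $0<\epsilon\le\frac12$, then $N^*(\epsilon)\lesssim\log^3(d_x/\epsilon)/(\rho^2\epsilon^2)$.

Both are proved in Appx. B.3.

## 4 Related work

**LTI systems.** The closest work is Rajendran et al. (2024). We take its model but use none of its results. Finite-sample output-only identification (Tsiamis and Pappas, 2019) targets the Kalman innovation form, which discards the all-pass factor. All-pass models can be fitted from one series when the input is non-Gaussian (Andrews et al., 2006), and cyclostationarity makes phase visible to second-order statistics (Tong et al., 1994). In those settings the information about phase grows with the length of the run. We know of no earlier minimax rate for the number of runs when that information comes only from the transient.

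**Multi-environment ICA.** Separating Gaussian sources by their variance ratios is classical (Pham and Cardoso, 2001), and Lem. 8 applies this idea at each frequency. For static mixing of $d$ sources with well-separated variance profiles, Bi et al. (2026) obtain minimax sample sizes $d^2$, $d\log d$ and $d$ with two, three and at least four environments. One sufficiently long run per environment pays those costs. It does not pay the cost in Thm. 3.

**Synchronization.** Our scalar problem resembles phase synchronization on a line with inverse-square measurement strengths. The divergent sum $\sum1/k$ is the mechanism behind the theorem of Mermin and Wagner (1966). Abbe et al. (2018) prove the analogous impossibility of phase synchronization on the planar grid. They also compute a logarithmic error in a linear toy model and give a multiscale algorithm for signs. Their edges carry independent measurements. Here each run supplies a single matrix of rank at most two, shared by all scales.

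**Tools.** The lower bound adapts the van Trees argument (Gill and Levit, 1995). The statistic $Z_I$ uses displacement structure (Kailath et al., 1979), and merging by local principal components recalls treelets (Lee et al., 2008). It is known that stability controls leave-one-out estimates (Rogers and Wagner, 1978; Bousquet and Elisseeff, 2002), and that averaging over subsamples creates stability (Soloff et al., 2024). Our addition is to charge the instability to the gain from rounding, which lets us discard only a constant number of runs per scale.

## 5 Discussion

**Limitations.** The upper bounds use runs of unlimited length. Their constants are very large and the estimator averages over all subsets of runs, so they establish the rate without giving a practical procedure. We do not determine the optimal dependence on $\kappa$, on large $\rho$, or on $\epsilon$ far below $1/d_x$. For scalar systems with $\kappa=0$, a gap between $\log d_x$ and $\log^3d_x$ remains at fixed accuracy. As in the model we build on, the input variances are constant within a run.

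**Extensions to related works.** Thm. 3 is consistent with identifiability and with the experiments of Rajendran et al. (2024). Their estimator assumes an invertible $\mathbf C$, in which case the all-pass factors are constant. The obstruction appears once the state is only partly observed. It does not come from poor conditioning, since the systems (2) have unit gain at every frequency. Nor can a better-conditioned environment variability matrix remove it, since the bound covers all designs.

**Conclusion.** For well-conditioned systems with hidden Gaussian inputs, two environments separate the inputs. Learning the dynamics also takes restarts, and the number needed grows as the logarithm of the state dimension.

## Appendix A. Linear Time-Invariant systems

### A.1 The steady state

Let $\rho_0=\min\{\rho,1\}$. Our two environments are
$$\Sigma_0=\rho_0\mathbf I,\qquad \Sigma_1=\rho_0\operatorname{diag}(1/d_u,2/d_u,\dots,1).$$

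**Lemma 8 (Reduction to all-pass systems).** Let $G\in\mathcal G_\kappa$ with $\kappa>0$. One run in each environment almost surely determines functions $o_i$ such that $g_i=\theta_io_i$, where $\theta_i$ is a real Blaschke product of degree at most $d_x$. For each $i$, independent runs in environment $0$ can then be converted into independent centered Gaussian sequences with covariance (1), where $f=\theta_i$ and $\gamma=\kappa^2\rho_0$.

*Proof.* A run differs from a stationary ergodic process by an exponentially decaying term. Its empirical autocovariances therefore determine $F_e=G\Sigma_eG^*$ almost surely.

At each frequency, $F_1F_0^+=G\operatorname{diag}(i/d_u)\,G^+$, where $+$ denotes the pseudoinverse. Multiplying the spectral projector of the eigenvalue $i/d_u$ on the right by $F_0$ gives $\rho_0g_ig_i^*$.

Let $\theta_i$ be the real Blaschke product formed from the common zeros of the entries of $g_i$ in the open disc, with multiplicity. There are fewer than $d_x$ of these. Then $o_i=g_i/\theta_i$ is a real rational vector with no poles or zeros in the closed disc, and $o_io_i^*=g_ig_i^*$ on the circle.

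Any other vector with these properties equals $ho_i$, where $h$ is real rational, has modulus one on the circle, and has no zeros or poles in the disc. The maximum principle gives $h=\pm1$. So $o_i$ is determined once we fix a sign convention, and we absorb the sign into $\theta_i$.

The matrix $O=(o_1,\dots,o_{d_u})$ has the same singular values as $G$ on the circle, and $O^+G=\operatorname{diag}(\theta_i)$. Pad a run with independent noise at negative times and apply the filter $\kappa O^+$, whose coefficients are real and decay exponentially. The result is $\kappa\operatorname{diag}(\theta_i)*\mathbf u$ plus stationary noise of spectral density $\kappa^2O^+O^{+*}\preceq\mathbf I$. Add independent stationary Gaussian noise of density $\mathbf I-\kappa^2O^+O^{+*}$ and keep coordinate $i$. Since $O$ is almost surely deterministic, the runs remain independent. ∎

### A.2 The transient

**Lemma 9 (Properties of the statistic).** Let $f$ be real rational of degree at most $d_x$, with $|f|\le1$ on the circle, and let $0<\gamma\le1$. There is $\nu$, depending only on $\gamma$, with $1\le\nu\lesssim\gamma^{-2}$, such that the following hold.

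(a) $\mathbb EZ_I=f_If_I^*$. The error $W=Z_I-f_If_I^*$ satisfies $\mathbb E\|MWM'\|_F^2\le\nu\|M\|_F^2\|M'\|_F^2$ for all fixed matrices $M,M'$.

(b) Let $I_1,\dots,I_b$ be disjoint arcs of the tree. If $X_k$ is a real square-integrable function of the $I_k$-data of all runs, then $\operatorname{Var}\sum_kX_k\le2\sum_k\operatorname{Var}X_k$.

(c) The average of $|f_I|^2$ over the cells $I$ is at least $\|f\|^2-\pi d_x/L$.

*Proof.* We have $\mathbf I\preceq R\preceq2\mathbf I$. So each series $y(\phi)$ converges in $L^2$, and almost surely along a subsequence that does not depend on $f$. Moreover $\mathbb E\,y(\phi)\overline{y(\phi')}=\langle R\phi',\phi\rangle$.

(a) The operator $P-SPS^*$ projects onto time $0$, so $R-SRS^*=\gamma\langle\cdot,f\rangle f$. This gives the mean.

Let $z_I$ be the midpoint of $I$ on the circle, and put $\eta=\xi-\bar z_I\xi'$. Then $\eta_j=y((1-z_I\bar z)e_j)$ and
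$$\gamma|I|\,Z_I=\xi\eta^*+\eta\xi^*-\eta\eta^*.$$
Write $\xi=U\mathbf n$ and $\eta=U'\mathbf n$, where $\mathbf n$ is a real standard Gaussian vector. Since $|1-z_I\bar z|\le\pi|I|$ on $I$, the operator norms satisfy $\|U\|\le\sqrt2$ and $\|U'\|\le\sqrt2\,\pi|I|$.

A quadratic form $\mathbf n^\top H\mathbf n$ has variance at most $2\|H\|_F^2$. Applying this to the three terms gives $\mathbb E|\operatorname{tr}(HW)|^2\lesssim\gamma^{-2}\|H\|_F^2$ for every $H$. Each entry of $MWM'$ has this form, with $H$ the product of a column of $M'$ and a row of $M$. Summing over the entries proves (a).

(b) This is a version of the inequality of Gebelein (1941). Let $\mathcal H_k$ be the real Gaussian space spanned by the real and imaginary parts of the $I_k$-data, and let $\Pi_k$ be the orthogonal projection onto it.

Elements of $\mathcal H_k$ pair the runs with real sequences whose spectrum lies in $I_k\cup(-I_k)$. These sets are disjoint up to endpoints. So $\mathbf I\preceq R\preceq2\mathbf I$ gives
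$$\mathbb E\Big(\sum_k h_k\Big)^2\le2\sum_k\mathbb Eh_k^2\qquad\text{for all }h_k\in\mathcal H_k .$$
By taking the adjoint of $(h_k)\mapsto\sum h_k$, this is equivalent to $\sum_k\Pi_k\preceq2\mathbf I$.

On the Wiener chaos of order $l\ge1$, conditional expectation given $\mathcal H_k$ acts as $\Pi_k^{\otimes l}\preceq\Pi_k\otimes\mathbf I^{\otimes(l-1)}$. These conditional expectations therefore sum to at most $2\mathbf I$ on centered variables. The same adjoint argument gives (b).

(c) Spijker (1991) proves $\int_0^{2\pi}|f'|\,d\omega\le2\pi n\sup_\omega|f|$ for every rational $f$ of degree at most $n$ with no poles on the circle. For a cell $I$, the number $f_I$ is the mean of $f$ on $I$. With $\alpha,\beta$ independent and uniform on $I$,
$$\mathbb E|f(\alpha)|^2-|f_I|^2=\tfrac12\mathbb E|f(\alpha)-f(\beta)|^2\le\int_I|f'|\,d\omega .$$
Average over the cells, and use that $|f|$ and $|f'|$ are even in $\omega$. ∎

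## Appendix B. Proofs

### B.1 Proof of Theorem 3

**The systems.** Take $G=\operatorname{diag}(\theta_a,1,\dots,1)$, padded with zero rows, with $\theta_a$ as in (2). It has a stable realization with $K(K+1)/2+d_u\le d_x$ states, so it lies in $\mathcal G_1$.

Only the first output depends on $a$, and the other outputs are independent of it. A first output with input variance $\lambda^2\rho$, where $\lambda\le1$, can be simulated from one with variance $\rho$ as $\lambda y+\sqrt{1-\lambda^2}\,\varepsilon'$, using fresh noise $\varepsilon'$. Hence every adaptive design can be simulated from $N$ independent scalar runs with variance $\rho$. We first keep finitely many time steps of these runs, and call the resulting data $Y$.

Give the $a_k$ independent priors with densities $r_k^{-1}\cos^2(\pi a_k/(2r_k))$ on $[-r_k,r_k]$, where $r_k=1/(4\sqrt k)$. The $k$th prior has Fisher information $\pi^2/r_k^2=16\pi^2k$. Differentiating (2) gives $\partial\theta_a/\partial a_k=i\psi_k\theta_a$ on the circle, where
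$$\psi_k(\omega)=2\sum_{j\ge1}a_k^{j-1}\sin(jk\omega),\qquad|\psi_k(\omega)-2\sin k\omega|\le k^{-1/2}. \tag{3}$$

**A direction that rotates a relative phase.** Let $\alpha,\beta$ be uniform on $[0,2\pi]$, independent of each other and of $(a,Y)$. Define
$$h_k=\frac{\sin k\alpha-\sin k\beta}{k},\qquad \partial=\sum_kh_k\frac{\partial}{\partial a_k},\qquad\psi=\sum_kh_k\psi_k,\qquad\Lambda=\sum_{k\le K}\frac1k .$$
The relative phase $\chi=\theta_a(\alpha)\overline{\theta_a(\beta)}$ satisfies $\partial\chi=iD\chi$, where $D=\psi(\alpha)-\psi(\beta)$.

By (3), $|D-2\sum_kkh_k^2|\le4\sum_kk^{-3/2}$. The variables
$$k^2h_k^2-1=-\tfrac12\cos2k\alpha-\tfrac12\cos2k\beta-2\sin k\alpha\sin k\beta$$
are bounded, centered and mutually orthogonal. Therefore, for an absolute constant $c_1$,
$$\mathbb E\sum_kkh_k^2=\Lambda,\qquad\mathbb E(D-2\Lambda)^2\le c_1^2. \tag{4}$$

**Its information.** By (1), $\partial R=i\rho\,\theta_a(\psi P-P\psi)\bar\theta_a$. Let $\hat\psi$ denote the Fourier coefficients of $\psi$. The $(t,t')$ entry of $\psi P-P\psi$ is $\hat\psi(t-t')(1_{t'\ge0}-1_{t\ge0})$, so
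$$\|\partial R\|_F^2=\rho^2\sum_l|l|\,|\hat\psi(l)|^2 .$$
Split $\psi$ according to the index $j$ in (3). For the $j$th part, the sum over $l$ is at most $2j\,16^{1-j}\sum_kkh_k^2$. The triangle inequality then gives $\|\partial R\|_F^2\lesssim\rho^2\sum_kkh_k^2$.

A truncated run has covariance $R_0\succeq\mathbf I$, a principal submatrix of $R$. Its Fisher information in the direction $h$ is $\frac12\|R_0^{-1/2}(\partial R_0)R_0^{-1/2}\|_F^2\le\frac12\|\partial R\|_F^2$.

Let $p(a,Y)$ be the joint density, and put $\Gamma=\partial\log p$. Adding the information of the prior and of the $N$ runs, and using (4), gives
$$\mathbb E\Gamma^2\le c_2(1+N\rho^2)\Lambda. \tag{5}$$
The constant $c_2$ is absolute. In particular, it does not depend on the length of the runs.

**Integration by parts.** Let $\hat\chi=\mathbb E[\chi\mid Y,\alpha,\beta]$ and $q=\mathbb E|\hat\chi|^2$. The prior vanishes on the boundary of its support, so $\int\partial\big[\overline{\hat\chi}(\chi-\hat\chi)p\big]\,da=0$. Hence
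$$i\,\mathbb E\big[\overline{\hat\chi}\chi D\big]=-\mathbb E\big[\overline{\hat\chi}(\chi-\hat\chi)\Gamma\big].$$
We have $\mathbb E\,\overline{\hat\chi}\chi=q$. Since $|\chi|=1$, Jensen's inequality gives
$$\mathbb E\,|\hat\chi|^2|\chi-\hat\chi|^2=\mathbb E\,|\hat\chi|^2(1-|\hat\chi|^2)\le q(1-q).$$
By Cauchy–Schwarz, (4) and (5),
$$2\Lambda q\le c_1\sqrt q+\sqrt{q(1-q)\,c_2(1+N\rho^2)\Lambda}.$$
It follows that $2\Lambda^2q\le c_1^2+c_2(1+N\rho^2)\Lambda(1-q)$.

For $d_0$ large, $\Lambda\ge\max\{1,c_1,\frac13\log d_x\}$. Then $c_1^2\le\Lambda^2q+c_1^2(1-q)$, and we obtain $\Lambda q\le(c_1^2+c_2)(1+N\rho^2)(1-q)$. Thus, for an absolute $c_0>0$,
$$q\le\Big(1+\frac{c_0\log d_x}{1+N\rho^2}\Big)^{-1}. \tag{6}$$
By martingale convergence, (6) also holds for infinite runs.

**From $q$ to the risk.** Let $v$ be any unit vector of $L^2$ computed from the data. Given $Y$, the mean of $|\langle\theta_a,v\rangle|^2$ is the pairing of the kernel $\hat\chi$ with the unit-norm kernel $v(\alpha)\overline{v(\beta)}$. So $\mathbb E|\langle\theta_a,v\rangle|^2\le\sqrt q$.

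Take $v$ to be the normalized first entry of $\hat g_1$, or any unit vector if that entry vanishes. Then $\inf_c\|c\hat g_1-g_1\|^2\ge1-|\langle\theta_a,v\rangle|^2$. The claimed bound holds on average over the prior, and hence for some $a$. ∎

### B.2 Proof of Theorem 4

Use one run in environment $1$ and all others in environment $0$. By Lem. 8, it suffices to estimate an all-pass $f=\theta_i$ up to sign from $N$ sequences with covariance (1). Indeed, $\|o_i(\omega)\|\le1$, so $\hat g_i=\hat fo_i$ has no larger error than $\hat f$.

We start with a standard perturbation bound.

**Lemma 10.** Let $T$ be Hermitian, let $\delta=\|T-pp^*\|_F$ for a vector $p$, and let $w$ be a unit top eigenvector of $T$. Then
$$0\le\|p\|^2-|w^*p|^2\le\min\{\|p\|^2,\ 2\delta^2/\|p\|^2\}\le\sqrt2\,\delta .$$

*Proof.* Assume $p\ne0$. Let $u=p/\|p\|$ and $\sin^2\vartheta=1-|w^*u|^2$. From $w^*Tw\ge u^*Tu$ we get $\|p\|^2\sin^2\vartheta\le\delta\|ww^*-uu^*\|_F=\sqrt2\,\delta\sin\vartheta$. The claims follow. ∎

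For each arc, define the loss, its mean and its variance by
$$\ell_I=1-|v_I^*f_I|^2,\qquad\mu_I=\mathbb E\ell_I,\qquad\tau_I=\operatorname{Var}\ell_I .$$
Fix a parent $I$, and write $V_k,Q_k,Q$ for the matrices computed from the first $s'$ runs. Put
$$\tilde\ell_k=1-f_{I_k}^*V_kf_{I_k},\qquad\ell_k'=1-\|Q_kf_{I_k}\|^2,\qquad\zeta_k=1-\lambda_{\max}(V_k).$$
These are the loss after averaging, the loss after rounding, and the disagreement. All lie in $[0,1]$. Let $\bar\mu,\bar\tau,\bar\zeta$ be the averages of $\mu_{I_k},\tau_{I_k},\mathbb E\zeta_k$ over $k$.

Since $\operatorname{tr}V_k\le1$, all eigenvalues of $V_k$ other than the largest are at most $\min\{\zeta_k,\frac12\}$. Hence $Q_k$ has rank at most one, $\|Q\|\le1$ and $\|Q\|_F^2\le b$.

**Lemma 11 (Rounding gains).** If $\tilde\ell_k\le\frac14$, then $\ell_k'\le\tilde\ell_k-\zeta_k/2$. In all cases, $|\ell_k'-\tilde\ell_k|\le4\zeta_k$.

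*Proof.* If $\zeta_k\le\frac14$, then $Q_k$ projects onto the top eigenvector of $V_k$, and $\|Q_k^2-V_k\|\le\zeta_k$. This gives the second claim, which is trivial when $\zeta_k>\frac14$.

Now let $\tilde\ell_k\le\frac14$. Then $\zeta_k\le\tilde\ell_k\le\frac14$. Splitting $f_{I_k}$ along the top eigenvector gives $1-\tilde\ell_k\le(1-\zeta_k)(1-\ell_k')+\zeta_k\ell_k'$, that is,
$$\tilde\ell_k\ge\ell_k'+\zeta_k(1-2\ell_k').$$
This implies $\ell_k'\le(\frac14-\zeta_k)/(1-2\zeta_k)\le\frac14$. Substituting back gives the first claim. ∎

**Lemma 12 (Averaging stabilizes).** Let $Q'$ be obtained from $Q$ by replacing one run with an independent copy. Then $\mathcal D:=\mathbb E\|Q-Q'\|_F^2\le64\,b\,\bar\zeta/m$.

*Proof.* The matrix $V_k$ is a U-statistic of $s'$ runs. Its symmetric kernel has $s$ arguments and Frobenius norm at most one. Let $n_l$ be the total mean square of the degree-$l$ terms in the Hoeffding decomposition of the kernel, so that $\sum_{l\ge0}n_l\le1$.

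Each degree-$l$ term enters $V_k$ with weight $p_l=\binom sl/\binom{s'}l$. By orthogonality,
$$\mathbb E\|V_k\|_F^2=\sum_lp_ln_l,\qquad\mathbb E\|V_k-V_k'\|_F^2=\frac2{s'}\sum_ll\,p_ln_l .$$
Since $1/p_l\ge(s'/s)^l\ge1+lm/s'$, we have $lp_l/s'\le(1-p_l)/m$. Together with $\|V_k\|_F^2\ge1-2\zeta_k$, this gives
$$\mathbb E\|V_k-V_k'\|_F^2\le\frac2m\big(1-\mathbb E\|V_k\|_F^2\big)\le\frac4m\mathbb E\zeta_k .$$
Finally, $\|\varphi(V)-\varphi(V')\|_F\le4\|V-V'\|_F$ for Hermitian $V,V'$. To see this, take matrix entries between the two eigenbases and use that $\varphi$ is $4$-Lipschitz. Summing over $k$ completes the proof. ∎

**Lemma 13 (Cost of reusing runs).** The error $\delta=\|T-Qf_If_I^*Q\|_F$ satisfies
$$\mathbb E\delta^2\le\nu b^2\Big(\frac2{s_0}+\frac{1024\,\bar\zeta}m\Big).$$

*Proof.* Let $X=f_If_I^*$, $W^r=Z_I^r-X$ and $E_r=Q^{(r)}W^rQ^{(r)}$. Then $T-QXQ$ is the average over $r$ of
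$$\big(Q^{(r)}XQ^{(r)}-QXQ\big)+E_r .$$
The first term has norm at most $2\|Q^{(r)}-Q\|_F$, so its average has mean square at most $4\mathcal D$. Since $Q^{(r)}$ is independent of run $r$, Lem. 9(a) gives $\mathbb E\|E_r\|_F^2\le\nu b^2$.

Fix $r\ne r'$. Compute $\tilde Q$ from the other $s'-1$ runs and one additional independent run. Put $\tilde E_r=\tilde QW^r\tilde Q$ and $\tilde E_{r'}=\tilde QW^{r'}\tilde Q$.

The matrix $\tilde E_r$ does not depend on run $r'$, while $E_{r'}$ and $\tilde E_{r'}$ are centered given all runs except $r'$. The same holds with $r$ and $r'$ exchanged. Hence
$$|\mathbb E\langle E_r,E_{r'}\rangle|=|\mathbb E\langle E_r-\tilde E_r,\,E_{r'}-\tilde E_{r'}\rangle|\le\mathbb E\|E_r-\tilde E_r\|_F^2 .$$
Now
$$E_r-\tilde E_r=(Q^{(r)}-\tilde Q)W^rQ^{(r)}+\tilde QW^r(Q^{(r)}-\tilde Q).$$
The matrices $Q^{(r)}$ and $\tilde Q$ differ by one run and are jointly independent of $W^r$. By Lem. 9(a), the mean square of this expression is at most $4\nu b\mathcal D$.

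Altogether,
$$\mathbb E\delta^2\le8\mathcal D+2\nu b^2/s_0+8\nu b\mathcal D\le2\nu b^2/s_0+16\nu b\mathcal D .$$
Apply Lem. 12. ∎

**Lemma 14 (One level).** Set $m=\lceil2^{24}\nu b^2\rceil$, $\Delta=4104\,\nu b^2/s_0$ and $\Phi_I=\mu_I+512\,\tau_I$. Then
$$\Phi_I\le\frac1b\sum_{k=1}^b\Big(\Phi_{I_k}+4\cdot1\{\mu_{I_k}>\tfrac18\}\Big)+\Delta .$$

*Proof.* Let $\bar\beta$ be the fraction of children with $\mu_{I_k}>\frac18$. The variable $\tilde\ell_k$ is an average of copies of $\ell_{I_k}$, so it has mean $\mu_{I_k}$ and variance at most $\tau_{I_k}$. By Chebyshev's inequality,
$$\bar p:=\frac1b\sum_k\mathbb P(\tilde\ell_k>\tfrac14)\le64\bar\tau+\bar\beta .$$

Put $\ell'=\frac1b\sum_k\ell_k'=1-\|Qf_I\|^2$. Lem. 11 gives
$$\ell_k'\le\tilde\ell_k-\tfrac12\zeta_k+2\cdot1\{\tilde\ell_k>\tfrac14\},\qquad\ell_k'\le\tfrac14+1\{\tilde\ell_k>\tfrac14\},\qquad(\ell_k'-\tilde\ell_k)^2\le4\zeta_k .$$
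Take expectations in the first bound, and apply Markov's inequality to the second. The third gives $\operatorname{Var}\ell_k'\le2\tau_{I_k}+8\mathbb E\zeta_k$, and Lem. 9(b) applies because $\ell_k'$ depends only on $I_k$-data. We obtain
$$\mathbb E\ell'\le\bar\mu-\tfrac12\bar\zeta+2\bar p,\qquad\mathbb P(\ell'>\tfrac12)\le4\bar p,\qquad\operatorname{Var}\ell'\le\frac{4\bar\tau+16\bar\zeta}b .$$

Apply Lem. 10 to the vector $Qf_I$. Since $v_I^*f_I=w^*Qf_I$,
$$0\le\ell_I-\ell'\le\min\Big\{\sqrt2\,\delta,\ \ 4\delta^2+\tfrac12\,1\{\ell'>\tfrac12\}\Big\}.$$
Consequently,
$$\mu_I\le\bar\mu-\tfrac12\bar\zeta+256\,\bar\tau+4\bar\beta+4\mathbb E\delta^2,\qquad\tau_I\le\frac{8\bar\tau+32\bar\zeta}b+4\mathbb E\delta^2 .$$
With $b=2^{16}$, these combine to
$$\Phi_I\le\bar\mu+512\,\bar\tau+4\bar\beta-\tfrac14\bar\zeta+2052\,\mathbb E\delta^2 .$$
By Lem. 13 and the choice of $m$, we have $2052\,\mathbb E\delta^2\le\Delta+\frac14\bar\zeta$. The terms in $\bar\zeta$ cancel. ∎

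**All levels.** Let $J$ be the least integer with $\pi d_x/\sqrt L\le\epsilon/16$, so that $J\lesssim\log(d_x/\epsilon)$. Take $N=\lceil c_3J/(\gamma^2\epsilon)\rceil$ with a large absolute constant $c_3$. Then $J\Delta\le\epsilon/16$, and the tree uses $s_0+J(m+1)\le2N/3$ runs.

Let $\lambda_I$ be the average of $1-|f_{I'}|^2$ over the cells $I'\subseteq I$. We claim that every arc of level $j$ satisfies
$$\Phi_I\le j\Delta+65^j\lambda_I. \tag{7}$$
At level $0$ this is an equality. Suppose it holds for the children of $I$, at level $j$. Since $j\Delta\le\frac1{16}$, the inequality $\mu_{I_k}>\frac18$ forces $65^j\lambda_{I_k}>\frac1{16}$. So $4\cdot1\{\mu_{I_k}>\frac18\}\le64\cdot65^j\lambda_{I_k}$, and Lem. 14 gives (7) at level $j+1$.

At the root $I_0$, we have $65^J\le\sqrt L$. Since $\|f\|=1$, Lem. 9(c) gives $\lambda_{I_0}\le\pi d_x/L$. Hence $\mu_{I_0}\le\epsilon/8$.

**From a phase to a sign.** The function $v=\sum_j(v_{I_0})_je_j$ is supported on $[0,\pi]$, and its coefficientwise conjugate is supported on $[-\pi,0]$. Their span has an orthonormal basis $\phi_1,\phi_2$ of real sequences. If $v=0$, take any real orthonormal pair. Since $f$ has real coefficients and $|I_0|=\frac12$, the real vector $p=(\langle f,\phi_1\rangle,\langle f,\phi_2\rangle)$ satisfies
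$$\|p\|^2\ge2|\langle f,v\rangle|^2=|v_{I_0}^*f_{I_0}|^2. \tag{8}$$

Let $T$ be the average, over the unused runs, of the real $2\times2$ matrix with entries
$$\gamma^{-1}\big(y(\phi_k)y(\phi_l)-y(S^*\phi_k)y(S^*\phi_l)\big).$$
As in Lem. 9(a), its conditional mean is $pp^\top$. Each Gaussian factor has variance at most $2$, so $\delta=\|T-pp^\top\|_F$ satisfies $\mathbb E\delta^2\lesssim1/(\gamma^2N)$. This is at most $\epsilon/16$ for large $c_3$.

Return $\hat f=w_1\phi_1+w_2\phi_2$, where $w$ is a real unit top eigenvector of $T$. Then
$$1-\langle\hat f,f\rangle^2\le2\ell_{I_0}+4\delta^2 .$$
This follows from (8) and Lem. 10 when $\ell_{I_0}\le\frac12$, and it is trivial otherwise. Therefore
$$\mathbb E\min_\pm\|\hat f\pm f\|^2\le2\,\mathbb E\big(1-\langle\hat f,f\rangle^2\big)\le4\mu_{I_0}+8\mathbb E\delta^2\le\epsilon .\qquad∎$$

### B.3 Proofs of Propositions 6 and 7

*Proof of Prop. 6.* We use the common-divisor idea from blind deconvolution (Pillai and Liang, 1999). Take one run in each environment. As in Lem. 8, the two runs determine $O$, and filtering by $O^+$ yields $\theta_i*u_i^e$ for $e=0,1$. So we know the functions $\theta_i(z)u_i^e(z)$, which are almost surely analytic in the open disc.

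The power series $u_i^0$ has countably many zeros there. At any fixed point, $u_i^1$ is almost surely nonzero, because its constant coefficient is continuous and independent of the others. The two series are independent, so they almost surely have no common zero.

The common zeros of the two known functions are therefore exactly those of $\theta_i$, with multiplicity. They determine $\theta_i$, and hence $g_i$, up to sign. ∎

*Proof of Prop. 7.* Take $f=G$ and $\gamma=\rho$, and pad the runs as in (1). Use the tree of §3.4, with $J$ the least integer such that $\pi d_x/L\le\epsilon/4$. Split the runs into $J+1$ batches of size $N'$, one for each level and one for the final step.

Given unit vectors $v_{I_k}$ for the children, let $Q=\operatorname{diag}(v_{I_k}v_{I_k}^*)$. Let $T$ be the average of $QZ_IQ$ over the current batch. Let $v_I$ be a unit top eigenvector of $T$ restricted to the range of $Q$. The batch is independent of $Q$, so Lems. 9(a) and 10 give
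$$\mathbb E|v_I^*f_I|^2\ge\frac1b\sum_k\mathbb E|v_{I_k}^*f_{I_k}|^2-b\sqrt{2\nu/N'} .$$

Apply the final step of Appx. B.2 with the last batch to obtain a real unit vector $\hat f$. By Lem. 9(c), (8) and Lem. 10,
$$\|f\|^2-\mathbb E\langle\hat f,f\rangle^2\le\frac\epsilon4+O\Big(\frac{J}{\rho\sqrt{N'}}\Big).$$
The steady-state output variance reveals $\|f\|$. The estimator $\hat g=\|f\|\hat f$ satisfies $\min_\pm\|\hat g\pm f\|^2\le2(\|f\|^2-\langle\hat f,f\rangle^2)$. So a batch size $N'\lesssim J^2/(\rho^2\epsilon^2)$ gives risk at most $\epsilon$, with $(J+1)N'$ runs in total. ∎
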